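# Sharing the Order of a Stabilizing Distributed Controller among the Links of Its Signal Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rai and Warnick proposed a link-by-link procedure for stabilizing a linear plant under an arbitrary signal structure constraint, and left open how to avoid exponential growth of the controller order. This paper gives conditions under which the order of every link can be fixed in advance. For a strictly proper plant of order $n$, the links split into independent blocks, and block $j$ acts on $n_j$ modes, where $\sum n_j\le n$. Suppose that some controller with the given structure is stabilizing. With complex coefficients, $n_j-1$ states per block then suffice, wherever in the block they are placed, and this number is sharp. With real coefficients, $3n_j$ states suffice when placed in pairs, in any way, on links of the block that share an endpoint. If the unstable eigenvalues have geometric multiplicity one, the same holds for links that end in one strongly connected part of the controller. Finally, on some plants with $m$ channels, every run of the original procedure has order at least $(2^m-1)(n-m)-m$, although order $n$ suffices.

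## I. Introduction: The Cost of Structure

A distributed controller is a network of filters. Its *signal structure* specifies which measurements and control signals each unit may read, and each permitted dependency is a scalar filter called a *link*. A designer needs to know whether the links can stabilize the plant, and how many states each link must have to do so.

The main theorem of Rai and Warnick [1] addresses the first question. Their Procedure $\mathbb P$ closes the links one at a time, and each link stabilizes the transfer function that it sees. The theorem asserts that the result is stabilizing unless no controller with that structure is. They observe that standard synthesis methods make the link orders grow exponentially, and they ask for a low-order technique.

The classical way to keep the total order small is to make most gains constant and put all the dynamics in one channel of each strongly connected subsystem [4]. That channel is then about as complex as a centralized controller. We treat the stronger problem in which each link $e$ has a prescribed budget of $r_e$ states.

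Theorem 1 proves the alternative of [1] with such budgets. For complex links it covers every strictly proper plant, every structure, and every allocation that meets a sharp total in each block. For real links it needs about three times that total, counted in pairs, on links with a common endpoint. When the unstable eigenvalues have geometric multiplicity one, the links need only end in a common strong component. Under that assumption, the worst-case order per link in a strongly connected controller with $L$ effective links is $\Theta(\lceil n/L\rceil)$. Theorem 2 shows that no choice of synthesis method removes the exponential growth from Procedure $\mathbb P$.

Section II reviews earlier work and Section III sets up the model. Section IV gives the procedure, the main theorem and its proof. Section V treats particular structures and proves the lower bounds.

## II. Related Work

Wang and Davison [3] characterized decentralized stabilizability by fixed modes. Alavian and Rotkowitz [5] gave a full constructive proof for arbitrary sparsity patterns of the controller transfer function. Corfmat and Morse [4] showed that constant gains make a strongly connected system without fixed modes controllable and observable from one channel. Our fixed polynomial and blocks are the analogues of these notions for links. We do not claim as new the existence test, or the case of Theorem 1 in which one link carries all the states of a block.

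The closest work on spreading the order is that of Anderson and Linnemann [6]. For almost all plants with two scalar channels, they obtain local orders with sum at most $n-2$. Their bound on the larger order depends on the stable zeros of the cross couplings. Ravi, Rosenthal and Wang [7] and Wang [8] study decentralized pole placement with prescribed local degrees, and obtain order bounds under genericity, nondegeneracy or rank hypotheses. Theorem 1(a) needs no such hypothesis. This matters for signal structures, because links share signals, so the plant seen by the links is typically not generic even when the physical plant is.

For strongly connected communication graphs, Liu, Wang, Fullmer and Morse [10] remove fixed modes by exchanging controller states. Their observer-based design uses at least $n$ states per agent, and the recent design in [11] also keeps a full state estimate at each agent. In our model, units exchange only their scalar control signals, as in [1] and [12]. Sequential loop closing is studied in [13] and [14]. We know of no earlier exponential lower bound on the order it requires.

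Two of our arguments have precedents. Lemma 5 expands around a controller whose closed-loop polynomial vanishes identically, which is the dependent compensator method of Wang and of Rosenthal and Wang [9]. The dimension count in Lemma 2 resembles the classical count for secant varieties of curves [15].

## III. Dynamical Structure Functions

Consider a plant with $n$ states and $m$ inputs,
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad G(s)=C(sI-A)^{-1}B .$$
A point $s$ is *unstable* if $\operatorname{Re}s\ge0$. A nonzero polynomial is *Hurwitz* if it has no unstable root. We write $\mathcal P_d$ for the polynomials of degree at most $d$. *Generic* means outside a proper algebraic subset, so generic points can be chosen in any nonempty open set of real points.

The controller is given by a dynamical structure function [2],
$$u=Q(s)u+P(s)y,$$
where $Q$ has zero diagonal. Binary matrices $(Q^{bin},P^{bin})$ mark the entries that may be nonzero. These entries are the links. The link $q_{il}$ or $p_{il}$ *starts* at the signal $u_l$ or $y_l$ and *ends* at unit $i$. A *strong component* is a strongly connected component of the directed graph of $Q^{bin}$.

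Each link $e$ is implemented as a separate system with proper transfer function $k_e=b_e/a_e$. Here $a_e$ is its characteristic polynomial and $\deg a_e$ is its *order*. We do not require $a_e$ and $b_e$ to be coprime, so hidden modes are counted. Stabilizing means that all closed-loop eigenvalues are stable.

Regard the $k_e$ as indeterminates and put
$$M(s,k)=\begin{bmatrix}sI-A&-B\\-PC&I-Q\end{bmatrix},\qquad f(s,k)=\det M(s,k).$$
The loop is well posed if $\det(I-Q(\infty))\ne0$. Eliminating the link states by a Schur complement then shows that its characteristic polynomial is a nonzero constant times $f(s,k(s))\prod_e a_e(s)$.

Factor
$$f(s,k)=\varphi(s)\prod_j f_j(s,k),\tag{1}$$
where each $f_j$ is irreducible and involves at least one link. We call $\varphi$ the *fixed polynomial*. Since $f$ has degree at most one in each $k_e$, the sets $E_j$ of links occurring in the different $f_j$ are disjoint. We call them *blocks*.

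A polynomial of degree one in some variable is irreducible exactly when its two coefficients in that variable are coprime. For a real plant, (1) is therefore the same over $\mathbb R$ and over $\mathbb C$.

Let $n_j=\deg_s f_j$. Both $f$ and $f(s,0)=\det(sI-A)$ have degree $n$ in $s$. We may therefore take $f_j(s,0)$ monic of degree $n_j$, and $\sum_jn_j\le n$.

For polynomials $a_e,b_e\in\mathcal P_{r_e}$, define
$$\Phi_j=f_j(s,k(s))\prod_{e\in E_j}a_e\in\mathcal P_N,\qquad N=n_j+\sum_{e\in E_j}r_e .$$
This is linear in each pair $(a_e,b_e)$:
$$\Phi_j=\alpha_ea_e+\beta_eb_e,\tag{2}$$
where $\alpha_e,\beta_e\in\mathcal P_{N-r_e}$ depend only on the other links. Links in no block do not affect $f$, and we always set them to zero. The closed-loop polynomial is then a constant times $\varphi\prod_j\Phi_j$.

**Example 1.** Let $Q^{bin}=0$, $P^{bin}=I$ and
$$G=\begin{bmatrix}0&1/(s-1)\\1/(s+1)&0\end{bmatrix}.$$
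Then $f=s^2-1-p_{11}p_{22}$, so $\varphi=1$ and there is one block. The choice $p_{11}=1$, $p_{22}=-(3s+2)/(s+1)$ gives the Hurwitz polynomial $s^3+s^2+2s+1$. Yet the unstable mode is not both controllable and observable from either link alone. The condition in [1, Lemma 2] is thus not necessary as stated, and we do not use the lemmas of [1].

One part of the main theorem uses the following assumption.

**(S)** Every unstable eigenvalue of $A$ has geometric multiplicity one.

## IV. Main Result

Suppose that each link $e$ is given an integer budget $r_e\ge0$.

**Procedure $\mathbb S$**

1. Compute (1). If $\varphi$ is not Hurwitz, report that no controller exists.
2. Set to zero the links of every block with $n_j=0$.
3. Design each remaining block separately. For complex links, solve the polynomial equations that assign $\Phi_j$ (Lemma 2). For real links, choose constant gains at which $f_j$ is affine in the links that will carry states, exactly or to first order (Lemmas 1 and 5). Then design a compensator for one link and redistribute its partial fractions (Lemma 3).

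**Theorem 1.** *Let $(A,B,C)$ and $(Q^{bin},P^{bin})$ be arbitrary. If $\varphi$ is not Hurwitz, no proper controller with this signal structure is stabilizing, whatever its order or realization. If $\varphi$ is Hurwitz, Procedure $\mathbb S$ gives a stabilizing controller in which every link $e$ has order at most $r_e$, in each of the following cases.*

**(a) Complex links.** *The plant is real or complex, the links may have complex coefficients, and every block satisfies*
$$\sum_{e\in E_j}r_e\ \ge\ n_j-1 .$$

**(b) Real links.** *The plant and the links are real, and every block with $n_j\ge1$ contains a set $T_j$ with*
$$\sum_{e\in T_j}2\lfloor r_e/2\rfloor\ \ge\ 3n_j\qquad\text{or}\qquad\max_{e\in T_j}r_e\ge n_j,\tag{3}$$
*for which one of the following holds:*

- *(i) the links of $T_j$ all end at one unit, or all start at one signal;*
- *(ii) the links of $T_j$ all end in one strong component, and (S) holds.*

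*In both cases, one additional state per link makes all links strictly proper.*

Within a block in (a), and within $T_j$ in (b), only the total budget matters. Section V shows that $n_j-1$ cannot be lowered in general, and that (a) is false for real links. We prove five lemmas before the theorem.

**Lemma 1.** *Fix a block and budgets. For generic $(a_e,b_e)\in\mathcal P_{r_e}^2$, $e\in E_j$, the polynomial $\Phi_j$ has degree $N$, and $\alpha_e,\beta_e$ are coprime for every $e\in E_j$. In particular, for generic constants $c$, the polynomial $f_j(s,c)$ has degree $n_j$ and is coprime to every $\partial_ef_j(s,c)$, where $\partial_e=\partial/\partial k_e$.*

*Proof.* Degree $N$ is attained at $a_e=s^{r_e}$, $b_e=0$, so it is attained generically.

Treat $a_l,b_l$ as scalar variables and put $F=f_j(s,b/a)\prod_{l\in E_j}a_l$. Any factor of $F$ is homogeneous in each pair $(a_l,b_l)$. No $a_l$ divides $F$, because $k_l$ occurs in $f_j$. Since $f_j$ is irreducible, so is $F$.

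Write $F=F'a_e+F''b_e$. Then $F'$ and $F''$ are coprime. Their common zero set $Y$, in the complex space of $(s,(a_l,b_l)_{l\ne e})$, is empty or has codimension at least two.

Now let $a_l,b_l$ be polynomials and consider the map
$$(s,\text{coefficients})\mapsto\big(s,(a_l(s),b_l(s))_{l\ne e}\big).$$
If we replace the constant coefficients by the values at $s$ as coordinates, this is a coordinate projection. The preimage of $Y$ therefore has codimension at least two. After we forget $s$, it lies in a proper algebraic subset of the coefficient space. Outside that subset, $\alpha_e$ and $\beta_e$ have no common root.

For the last statement, take all $r_e=0$ and scale each pair so that $a_e=1$. ∎

The next lemma shows that each added state removes one constraint on the closed-loop polynomial, whichever link receives it.

**Lemma 2.** *Let $n_j\ge1$ and $\sum_{E_j}r_e\ge n_j-1$. There are complex links of orders $r_e$ such that $\Phi_j$ is Hurwitz and $|k_e(\infty)|<1/m$ for every link of $Q$ in $E_j$.*

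*Proof.* The block contains a link of $P$. Otherwise $f_j$ would divide $f|_{P=0}=\det(sI-A)\det(I-Q)$, which is impossible for an irreducible polynomial involving both $s$ and $k$.

For any budget vector $r$, view $\Phi_j$ as a map from $X_r=\prod_{E_j}\mathcal P_{r_e}^2$ to $\mathcal P_N$. Let the linear map $\pi$ list the coefficients of $s^{r_e}$ in $a_e$ and $b_e$, for the links of $Q$ only. For $\xi\in X_r$ put
$$V(\xi)=(d\Phi_j)_\xi(\ker\pi).$$
Let $\kappa(r)$ be the least codimension of $V(\xi)$ in $\mathcal P_N$. It is attained at generic $\xi$. We prove by induction that
$$\kappa(r)\le\max\Big(0,\ n_j-1-\sum r_e\Big).\tag{4}$$

For $r=0$, choose a link $e$ of $P$. By (2), $V(\xi)$ contains $\alpha_e$ and $\beta_e$. Generically these are coprime and one has degree $n_j\ge1$, so they are linearly independent. Hence $\kappa(0)\le n_j-1$.

For the inductive step, we add one state to an arbitrary link $e$. Take a generic $\xi\in X_r$ and write $V,\alpha,\beta$ for $V(\xi),\alpha_e,\beta_e$. By Lemma 1, $\alpha$ and $\beta$ are coprime, and the larger of their degrees is $\nu=N-r_e$. Put
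$$\mathcal B_\lambda(s)=\frac{\alpha(s)\beta(\lambda)-\beta(s)\alpha(\lambda)}{s-\lambda}.$$
Its coefficients in $s$ and $\lambda$ form the $\nu\times\nu$ Bézout matrix, which is nonsingular for coprime polynomials [16, Ch. 13]. So the $\mathcal B_\lambda$, $\lambda\in\mathbb C$, span $\mathcal P_{\nu-1}$.

The space $V$ contains $s^i\alpha$ and $s^i\beta$ for $0\le i<r_e$. It also contains $\Phi_j(\xi)$, as we see by scaling the pair of a link of $P$. It thus contains a polynomial of each degree from $\nu$ to $N$, and $V+\mathcal P_{\nu-1}=\mathcal P_N$. If $V\ne\mathcal P_N$, we can therefore choose $\lambda$ with $\mathcal B_\lambda\notin V$. Otherwise choose any $\lambda$.

Obtain $\xi'$ from $\xi$ by multiplying $a_e$ and $b_e$ by $s-\lambda$. This linear operation preserves $\pi$ and multiplies $\Phi_j$ by $s-\lambda$, so $V(\xi')\supseteq(s-\lambda)V$. Varying the constant coefficients of the new pair shows that $\alpha,\beta\in V(\xi')$. Hence $V(\xi')$ contains $(s-\lambda)(V+\mathbb C\mathcal B_\lambda)$, as well as a polynomial that does not vanish at $\lambda$. Therefore
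$$\dim V(\xi')\ge\dim(V+\mathbb C\mathcal B_\lambda)+1 .$$
The target space has gained one dimension. So a positive codimension drops, and a zero codimension stays zero. This proves (4).

For the given budgets $\kappa(r)=0$, so the polynomial map $(\Phi_j,\pi)$ has a surjective differential at some point. Such a complex map sends every nonempty Zariski-open set onto a dense set. Apply this to the set where $\deg a_e=r_e$ for all $e$. Its image meets the nonempty open set on which $\Phi_j$ is Hurwitz of degree $N$ and the required bounds on $k_e(\infty)$ hold. ∎

Over $\mathbb R$, a surjective differential gives only an open set of closed-loop polynomials, which need not contain a Hurwitz one. We use a direct construction in its place.

**Lemma 3.** *Let $g_0$ be a real polynomial of degree $\nu\ge1$. For $e$ in a finite set $T$, let $g_e\in\mathcal P_\nu$ be real and nonzero, with no unstable root in common with $g_0$. Suppose that $\sum_T2\lfloor r_e/2\rfloor\ge3\nu$ or $\max_Tr_e\ge\nu$. Then there are real strictly proper $\delta_e$, with denominators $a_e$ of degree at most $r_e$, such that*
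$$\Big(g_0+\sum_{e\in T}g_e\delta_e\Big)\prod_{e\in T}a_e\tag{5}$$
*is Hurwitz.*

*Proof.* Let $Z$ be the finite set of all roots of the $g_e$, $e\in T$.

*One link.* Fix any $e_0\in T$. Divide $g_0$ and $g_{e_0}$ by their greatest common divisor, which is Hurwitz. This gives coprime $\tilde g_0,\tilde g$ with $\deg\tilde g\le\deg\tilde g_0=\nu'\le\nu$. For $a$ monic of degree $\nu'$ and $\deg b<\nu'$, the affine map $(a,b)\mapsto\tilde g_0a+\tilde gb$ is injective by coprimality. By dimension, it is onto the polynomials of degree $2\nu'$ with the leading coefficient of $\tilde g_0$.

The pairs for which $g_0a+g_{e_0}b$ is Hurwitz thus form a nonempty open set. We can choose one in which $a$ has simple roots, all outside $Z$. This settles the case $\max r_e\ge\nu$, so assume the other condition from now on.

*Reserving states.* For $\lambda\notin Z$, define the polynomial
$$\mathcal B_{ee'}(\lambda)=\frac1{s-\lambda}\left(\frac{g_e(s)}{g_e(\lambda)}-\frac{g_{e'}(s)}{g_{e'}(\lambda)}\right)\in\mathcal P_{\nu-1}.$$
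Suppose that we add
$$\frac{t}{g_e(\lambda)(s-\lambda)}\ \text{ to }\delta_e\qquad\text{and}\qquad\frac{-t}{g_{e'}(\lambda)(s-\lambda)}\ \text{ to }\delta_{e'}.\tag{6}$$
This adds $t\mathcal B_{ee'}(\lambda)$ to $\sum g_e\delta_e$ and uses one state in each of the two links.

Start with $V=\{0\}\subset\mathcal P_{\nu-1}$, and give link $e$ a stock of $2\lfloor r_e/2\rfloor$ free states. Repeat the following round.

- Choose a link $e_0$ with a free state, taking one with an odd number of free states if possible.
- Look for a link $e$ with a free state and a real $\lambda<0$, $\lambda\notin Z$, with $\mathcal B_{e_0e}(\lambda)\notin V$. If there are none, stop.
- Otherwise enlarge the real space $V$ by this polynomial, and reserve one state in each of $e_0$ and $e$ for the terms (6). The coefficient $t$ will be chosen later.

At most $\nu$ rounds are completed, so free states always remain. By the rule for choosing $e_0$, the number of links with an odd number of free states is always zero or two.

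If at the end $V=\mathcal P_{\nu-1}$, choose the coefficients $t$ so that the polynomial $g_0+\sum g_e\delta_e$ is Hurwitz. All reserved poles are negative, so (5) is Hurwitz.

Otherwise at least $\nu+2$ states are free. Let $e_0$ be the link chosen in the round that stopped. For every link $e$ with a free state, $\mathcal B_{e_0e}(\lambda)\in V$ for all negative $\lambda\notin Z$. Since this polynomial depends rationally on $\lambda$,
$$\mathcal B_{e_0e}(\mu)\in V+iV\qquad\text{for all }\mu\in\mathbb C\setminus Z.\tag{7}$$

*Moving the poles.* Take the one-link solution for $e_0$ and expand it as
$$\frac ba=\sum_\mu\frac{c_\mu}{s-\mu},$$
with at most $\nu$ terms. At most two links have an odd number of free states, so the free states contain at least $\nu/2$ disjoint pairs, each within one link. We can therefore assign each pole $\mu$ its own free state in some link $e(\mu)$, with conjugate poles in the same link.

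Give link $e(\mu)$ the term
$$\frac{c_\mu\,g_{e_0}(\mu)}{g_{e(\mu)}(\mu)\,(s-\mu)} .$$
Each link remains real. The difference between $g_{e_0}b/a$ and the contribution of these terms to $\sum g_e\delta_e$ is
$$\sum_\mu c_\mu\,g_{e_0}(\mu)\,\mathcal B_{e_0e(\mu)}(\mu).$$
This polynomial is real, so by (7) it lies in $V$. Choose the reserved coefficients $t$ to supply it. Then $\sum g_e\delta_e=g_{e_0}b/a$, and (5) equals
$$(g_0a+g_{e_0}b)\prod_i(s-\lambda_i)^2,$$
where the $\lambda_i<0$ are the reserved poles. This is Hurwitz. ∎

Lemma 3 applies directly to links in one row or column of $[Q\ \ P]$. The next two lemmas extend its use to a strong component.

**Lemma 4.** *All links that occur in $f$ and end in a given strong component $U$ belong to one block. They include every link of $Q$ between units of $U$.*

*Proof.* If $e$ and $e'$ lie in different blocks, then $\partial_e\partial_{e'}f\ne0$ by (1). If they end at the same unit, they occupy the same row of $M$, so $\partial_e\partial_{e'}f=0$. Thus the links that occur in $f$ and end at one unit share a block.

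A link from $u_l$ to unit $i$ inside $U$ lies on a simple directed cycle $\gamma$. With all other links set to zero,
$$f=\det(sI-A)\Big(1-\prod_{e\in\gamma}k_e\Big).$$
The last factor is irreducible, so all links of $\gamma$ occur in one $f_j$. Among them are a link ending at $l$ and a link ending at $i$. The claim follows because $U$ is connected. ∎

**Lemma 5.** *Let the plant be real and satisfy (S), and let $\varphi$ be Hurwitz. Let $U$ be a strong component with $|U|\ge2$, let $E_j$ be the block given by Lemma 4, and suppose $n_j\ge1$. Let $T$ be the set of links of $E_j$ that end in $U$. There are real constants $k^0_e$, $e\in E_j$, and $\theta_e$, $e\in T$, such that:*

1. *$f_j(s,k^0)\equiv0$, and $|k^0_e|<1/m$ for $e\notin T$;*
2. *$g_e=\partial_ef_j(s,k^0)$, $e\in T$, and $g_0=\sum_T\theta_eg_e$ satisfy the hypotheses on the polynomials in Lemma 3, with $\nu=n_j$;*
3. *for small $\varepsilon>0$, the principal submatrix $Q_U$ has spectral radius less than one at the gains $k_e^0+\varepsilon\theta_e$.*

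*Proof.* Choose $\eta\in(0,1/m)$ so that
$$\dim\ker M(z,k)\le1\quad\text{whenever }z\text{ is unstable and all }|k_e|<\eta.\tag{8}$$
This is possible because the kernel is isomorphic to the $z$-eigenspace of $A+B(I-Q)^{-1}PC$. If (8) failed along a sequence $k\to0$, a limit point of the corresponding $z$ would contradict (S).

*The gains.* Choose real constants $c$ on $E_j$ as in Lemma 1, with $|c_e|<\eta$. Put $k^0_e=c_e$ for $e\notin T$. Put $k^0_e=0$ for links of $T$ that start at a measurement or outside $U$. Inside $U$, put
$$Q_U^0=\operatorname{diag}(v)\,\Pi\,\operatorname{diag}(v)^{-1}.$$
Here $\Pi$ is a fixed row-stochastic matrix that is positive exactly on the links inside $U$, and the vector $v>0$ will be chosen below.

By the Perron–Frobenius theorem, the kernel of $I-Q_U^0$ is spanned by $v$, and its left kernel by some $w>0$. The rows of $M$ indexed by $U$ are thus dependent, whatever $s$ and the links of the other blocks may be. This proves statement 1.

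*Values at an unstable point.* Fix an unstable $z$. No $f_i$ is divisible by $s-z$, and $\varphi(z)\neq0$. We can therefore give the links of the other blocks values of modulus below $\eta$ for which
$$\psi=\varphi(z)\prod_{i\ne j}f_i(z,k)\ne0 .$$
These values may depend on $z$, but they do not affect the $g_e$.

Keep the links outside $T$ fixed, and let $M'$ consist of the rows of $M(z,k)$ not indexed by $U$. It involves neither $v$ nor the links $k_T$ of $T$. By the coprimality in Lemma 1, $\det M(z,k)$ is not identically zero as a function of $k_T$. So $M'$ has full row rank, and $\mathcal K=\ker M'$ has dimension $|U|$.

For $\xi=(x,u)$, let $t_e(\xi)$ be the signal at which link $e$ starts, that is, $u_l$ or $(Cx)_l$. We have
$$\ker M(z,k^0)=\{\xi\in\mathcal K:\ u_U\in\mathbb Cv\}.$$
Suppose this kernel is spanned by one nonzero vector $\xi$. Then the adjugate of $M(z,k^0)$ is a nonzero multiple of $\xi w^{\mathsf T}$, with $w$ padded by zeros. For $e\in T$ ending at unit $i$, the derivative $\partial_ef=\psi g_e(z)$ is then a nonzero multiple of $w_it_e(\xi)$. Hence
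$$g_e(z)\ne0\iff t_e(\xi)\ne0.\tag{9}$$

Let $\mathcal K_0=\{\xi\in\mathcal K:u_U=0\}$. This is the kernel of $M$ at $k_T=0$, so by (8) there are two cases.

*Case 1: $\mathcal K_0=0$.* The map $\xi\mapsto u_U$ is a bijection from $\mathcal K$ to $\mathbb C^U$. So $\ker M(z,k^0)$ is spanned by the vector $\xi(v)$ with $u_U=v$. For a link $e$ inside $U$, $t_e(\xi(v))$ is an entry of $v$. By (9), $g_e(z)\neq0$ for every $v>0$.

*Case 2: $\dim\mathcal K_0=1$.* This happens only at roots of $f_j$ evaluated at $k_T=0$ and $k_e=c_e$ elsewhere. That polynomial does not depend on $v$. It is nonzero because the coefficient of $s^n$ in $f$ is $\det(I-Q)$, which is nonzero for gains below $1/m$. So there are finitely many such $z$.

For each of them, the image of $\mathcal K$ in $\mathbb C^U$ is a hyperplane, and we require $v$ to avoid it. Then $\ker M(z,k^0)=\mathcal K_0=\mathbb C\xi$. If $t_e(\xi)=0$ for all $e\in T$, then $M(z,k)\xi=0$ for every $k_T$, which we have excluded. By (9), some $g_e(z)$ is nonzero.

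Thus the $g_e$ have no common unstable root.

*No $g_e$ is zero.* Take one unstable $z$ in Case 1 at which $\partial_ef_j(z,c)\ne0$ for all $e\in T$. If $t_e$ vanished on $\mathcal K$, it would be a combination of the rows of $M'$, and $\det M(z,k)$ would not depend on $k_e$. So $t_e(\xi(v))$ is a nonzero linear form in $v$. Fix $v>0$ outside the zero sets of these forms and outside the finitely many hyperplanes of Case 2. By (9), every $g_e$ is nonzero.

*The choice of $\theta$.* Set the other blocks to zero. The coefficient $\det(I-Q)$ of $s^n$ in $f$ is the product of the determinants $\det(I-Q_{U'})$ over the strong components $U'$. The factors with $U'\ne U$ are nonzero. For a link from $u_l$ to $i$ inside $U$, the derivative of $\det(I-Q_U)$ at $Q_U^0$ is a nonzero multiple of $w_iv_l$. Hence $\deg g_e=n_j$ for such a link.

For generic $\theta$, the polynomial $g_0$ therefore has degree $n_j$ and is nonzero at each of the finitely many unstable roots of $\prod_Tg_e$. This proves statement 2.

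Choose such a $\theta$ with all entries negative. For small $\varepsilon>0$, the perturbed matrix $Q_U$ is nonnegative and $Q_Uv<v$ entrywise. This proves statement 3. ∎

We can now prove the main theorem.

*Proof of Theorem 1.* Suppose that $\varphi(z)=0$ for an unstable $z$. Let $(A_K,B_K,C_K,D_K)$ be any realization of a controller $K=(I-Q)^{-1}P$ with the given structure. Consider the polynomial
$$H(s)=\det\begin{bmatrix}zI-A-BD_KC&-BC_K\\-B_KC&sI-A_K\end{bmatrix}.$$
For all but finitely many $s$, Schur complements give
$$H(s)=\det(sI-A_K)\,\frac{f(z,k(s))}{\det(I-Q(s))}=0 .$$
Hence $H(z)=0$, so $z$ is a closed-loop eigenvalue.

Now let $\varphi$ be Hurwitz. We make each $\Phi_j$ Hurwitz. A block with $n_j=0$ and zero links has $\Phi_j=1$. In case (a), Lemma 2 handles the other blocks.

In case (b)(i), the links of $T_j$ perturb $M$ by a matrix of rank at most one that is linear in them. So $f$, and hence $f_j$, is jointly affine in these links. Choose real $c$ as in Lemma 1 with $|c_e|<1/m$. Apply Lemma 3 to $g_0=f_j(s,c)$ and $g_e=\partial_ef_j(s,c)$, $e\in T_j$. Put $k_e=c_e+\delta_e$ on $T_j$, and $k_e=c_e$ on the rest of the block. Then $\Phi_j$ is the Hurwitz polynomial (5).

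In case (b)(ii), a component with one unit is covered by (i). Otherwise enlarge $T_j$ to the set $T$ of Lemma 5, which preserves (3). Apply Lemma 3 to the polynomials of Lemma 5, and put
$$k_e=k^0_e+\varepsilon(\theta_e+\delta_e)\quad(e\in T),\qquad k_e=k^0_e\quad(e\in E_j\setminus T).$$
Since $f_j(s,k^0)\equiv0$, the polynomial $\Phi_j/\varepsilon$ tends coefficientwise to (5) as $\varepsilon\to0$. Its degree is at most $n_j+\sum\deg a_e$, which is exactly the degree of (5). So $\Phi_j$ is Hurwitz for small $\varepsilon>0$.

In all cases, $Q(\infty)$ is block triangular when the units are ordered by strong components. Each diagonal block either has all entries of modulus below $1/m$ or is covered by statement 3 of Lemma 5. So $Q(\infty)$ has spectral radius less than one. The loop is therefore well posed, and it is stable because $\varphi\prod\Phi_j$ is Hurwitz.

Finally, follow each link by the filter $1/(1+\tau s)$, and let $\zeta$ be the vector of filter states. With $\bar x$ the remaining states, the closed loop has the form
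$$\dot{\bar x}=A_{11}\bar x+A_{12}\zeta,\qquad\tau\dot\zeta=A_{21}\bar x+(\Gamma\Sigma-I)\zeta .$$
Here $u=\Sigma\zeta$ sums the links at each unit, and $\Gamma$ is the feedthrough from $u$ to the unfiltered link outputs. Since $\Sigma\Gamma=Q(\infty)$, the matrix $\Gamma\Sigma-I$ is stable. The reduced system at $\tau=0$ is the stable loop just constructed. A linear singularly perturbed system whose fast and reduced systems are stable is stable for all small $\tau>0$ [17, Ch. 2]. ∎

## V. Specific Examples

### A. Controllers with a strongly connected structure

The following result covers the cyclic structure of [1] and every other strongly connected network.

**Corollary 1.** *Let $P^{bin}=I$, let the graph of $Q^{bin}$ be strongly connected, and let $L$ be the total number of links. Let the plant be real, stabilizable and detectable. Assume (S), and that $G$ has no zero row. Then every choice of even budgets with $\sum r_e\ge3n$ admits a real stabilizing controller. In particular, links of order at most $2\lceil 3n/(2L)\rceil$ suffice, and second-order links suffice when $L\ge3n/2$.*

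*Proof.* Fix $l$. Keep only $p_{ll}$ and the links of a spanning tree directed away from unit $l$. Then $\det(I-Q)=1$, and the entries of the $l$th column $h$ of $(I-Q)^{-1}$ are distinct monomials. With $C_l$ the $l$th row of $C$,
$$f=\det(sI-A)-p_{ll}\,C_l\operatorname{adj}(sI-A)Bh .$$
Row $l$ of $G$ is nonzero, so $p_{ll}$ occurs in $f$. By Lemma 4, all $L$ links form one block.

At an unstable eigenvalue $z$, assumption (S) gives $\operatorname{adj}(zI-A)=x\ell^{\mathsf T}$, where $x$ and $\ell$ are right and left eigenvectors. Stabilizability gives $\ell^{\mathsf T}B\ne0$, and detectability gives an $l$ with $C_lx\ne0$. For this $l$, the formula shows that $f(z,k)\not\equiv0$. So $\varphi$ is Hurwitz, and Theorem 1(b)(ii) applies. ∎

### B. Systems that are not stabilizable with smaller budgets

In both examples, $\sigma=s-\omega$ for a large $\omega>0$. Every stable closed-loop root then satisfies $|\sigma|>\omega$.

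**Example 2 (the total $n-1$ is necessary).** Let $n\ge2$, and take a minimal realization of
$$G=\frac{1-\sigma}{\sigma^n}\,\mathbf 1\mathbf 1^{\mathsf T},$$
where $\mathbf 1$ denotes a vector of ones. This plant satisfies (S). Take any structure with $P^{bin}\ne0$. With only one link $e$ of $P$ present, $f=\sigma^n-(1-\sigma)k_e$, which is irreducible. So $\varphi=1$, and one block has $n_j=n$.

A real or complex controller of total order at most $n-2$ gives a closed-loop polynomial $\sigma^na-(1-\sigma)b$, with $a\neq0$ and $\deg a,\deg b\le n-2$. Suppose that such controllers stabilize along a sequence $\omega\to\infty$. Normalize the coefficients of $(a,b)$ in $\sigma$ to unit norm, and pass to a convergent subsequence. All roots escape to infinity, so the limit polynomial is a constant $\gamma$, possibly zero. In the limit,
$$b\equiv-\gamma(1+\sigma+\dots+\sigma^{n-1})\pmod{\sigma^n}.$$
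Since $\deg b\le n-2$, this forces $\gamma=0$, then $b=0$, and then $a=0$. That contradicts the normalization.

So for large $\omega$, at least $n-1$ states are needed, and Theorem 1(a) is sharp for every such structure. Some link must have order at least $(n-1)/L$, so Corollary 1 is optimal up to a factor of three and rounding.

**Example 3 (real first-order links do not suffice).** Let one unit read $L$ identical measurements
$$y_l=\frac{\sigma^3}{\sigma^4-\sigma^2+1}\,u,\qquad\omega^2\ge\frac{L+4}2 .$$
There is one block, with $n_j=4$, and $\varphi=1$. With real links of order at most one, the closed-loop polynomial is
$$\chi=(\sigma^4-\sigma^2+1)a-\sigma^3b,$$
where $a$ has only real roots and $\deg\chi\le L+4$.

If the loop is stable, then $a=\chi\ne0$ at $\sigma=0$. At that point
$$(\log\chi)''=-2+(\log a)''\le-2 .$$
But the left side equals $-\sum\sigma_i^{-2}$ over the roots $\sigma_i$ of $\chi$, and so has modulus less than $(L+4)/\omega^2\le2$. This is a contradiction.

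Thus, for every $L$, there is a fourth-order plant on which $L$ real first-order links fail. By Theorem 1, three complex first-order links or six real second-order links are enough.

### C. Systems on which Procedure $\mathbb P$ has exponential order

**Theorem 2.** *For all $n>m\ge1$, there is a real $m\times m$ plant of order $n$ with the following properties. It is stabilized by a real controller with $Q=0$, diagonal $P$ and total order at most $n$. Suppose, however, that proper diagonal links are closed one at a time, in any order, and that each internally stabilizes the transfer function it sees. Then all $m$ links are needed, and their total order is at least*
$$(2^m-1)(n-m)-m .$$

*Proof.* Put $\nu=n-m$, and take a minimal realization of
$$G=\frac1{s-1}I+S_0\mathbf 1\mathbf 1^{\mathsf T},\qquad S_0=\rho\,\frac{2^\nu(5-4s)^{\nu-1}}{(s+1)^\nu}.$$
The constant $\rho=S_0(1)>0$ is fixed below. The only unstable eigenvalue is $1$, and $f(1,k)=2^\nu(-1)^m\prod k_i$. So $\varphi$ is Hurwitz. Theorem 1(b)(i), with one dynamic link per block, gives the first claim.

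By symmetry, suppose the links are closed in the order $k_1,\dots,k_m$. After $i$ steps, the remaining channels have transfer matrix $I/(s-1)+S_i\mathbf 1\mathbf 1^{\mathsf T}$, where
$$h_i=\frac1{s-1}+S_{i-1},\qquad Y_i=\frac{k_i}{1-h_ik_i},\qquad S_i=S_{i-1}(1+S_{i-1}Y_i).\tag{10}$$
We also use (10) to define $S_m$.

Link $i$ sees $h_i$. Internal stability implies that $Y_i$, $1+h_iY_i$ and $h_i(1+h_iY_i)$ have no unstable poles. By induction, no $S_i$ has an unstable pole. So each $h_i$ has a simple pole at $1$ with residue one, and all $m$ links are needed. It follows that
$$Y_i(1)=0,\qquad Y_i'(1)=-1,\qquad S_i(1)=\rho .$$

Suppose that the total order $R$ is less than the stated bound. Put $t=s-1$ and
$$W_i=-\frac{S_{i-1}Y_i}{\rho t}.$$
This function equals one at $t=0$ and has no pole in $|t|\le1$. By (10), its numerator and denominator have degree at most some $\Delta$ that depends only on $n$ and $m$. Write
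$$W_i=\frac{\prod_z(1-t/z)}{\prod_p(1-t/p)},\qquad|p|>1 .$$

The $W_i$ have at most $m\Delta$ zeros in total. So some radius $\varrho\in[1/2,1]$ differs from the modulus of every zero by at least $\eta=1/(4m\Delta+4)$. On the circle $|t|=\varrho$, we have $|1-t/z|\ge\eta/2$ and $|1-t/p|\le2$. Hence $|W_i|\ge(\eta/4)^\Delta$ there.

Fix $\rho>2(4/\eta)^\Delta$, a choice that depends only on $n$ and $m$. Then $|S_{i-1}Y_i|>1$ on the circle, for every $i$.

Let $N_i$ be the number of zeros of $S_i$ inside the circle. By Rouché's theorem, $1+S_{i-1}Y_i$ has as many zeros there as $S_{i-1}Y_i$, which has at least $N_{i-1}+1$. Therefore $N_i\ge2N_{i-1}+1$. Since $N_0=\nu-1$, we obtain
$$N_m\ge2^m\nu-1 .$$

On the other hand, (10) gives
$$\frac1{S_m}=\frac1{S_0}-\sum_{i=1}^m\frac{(s-1)k_i}{s-1-k_i}.$$
The right side has at most $(\nu-1)+R+m$ finite poles. So $R\ge(2^m-1)\nu-m$, contrary to our supposition. ∎

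Giving each link one state fewer than the order it sees produces a total of at most $(2^m-1)(n-1)$. The bound in Theorem 2 is thus asymptotically exact as $n/m\to\infty$.

## VI. Conclusion

We have strengthened the stabilization theorem of [1] so that the link orders are prescribed before the design. For complex links, the result holds for every strictly proper plant and every signal structure, with a sharp total. For real links, it holds with a factor of about three on links with a common endpoint and, under (S), on links ending in a strong component. We have also shown that exponential order is forced, on some plants, by requiring each link to stabilize what it sees.

The real result is less general than the complex one. We do not know whether $O(n_j)$ real states, placed in pairs anywhere in an arbitrary block, always suffice. For $Q^{bin}=0$ and diagonal $P^{bin}$, Theorem 1(b) gives only the classical design with one dynamic link per block. The best real constant, which lies between one and three in the cases we cover, is also open. We give no guarantee of performance or robustness, and the use of small parameters may make the controllers poorly conditioned.
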